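# On the VC-dimension of Boolean functions and their differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ratsaby's bound for Boolean functions with long runs measures a class on $n$ points by the VC-dimension $d$ of its difference class. We study how far this parameter can be from the VC-dimension of the class itself. By Sauer's lemma the latter is at most $\lfloor\log_2\sum_{i\le d}\binom ni\rfloor$. For fixed $d$, an explicit class of functions with long runs attains this bound exactly for almost all $n$, and to within one for all large $n$. There are infinitely many exceptional $n$ if and only if $d\ge2$. The same construction determines the largest VC-dimension produced by an OR, a parity or a width test on $k$ values, for fixed $d$ and almost all $k$. Conversely, the largest factor by which differencing can increase the VC-dimension is shown to lie between 3.17 and 4.55.

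**Keywords:** Boolean functions, VC-dimension, difference class, Gray codes

## 1 Introduction

Write $[n]=\{1,\dots,n\}$, and take all logarithms to base 2. A class $\mathcal H$ of functions $h:[n]\to\{0,1\}$ *shatters* a set $T$ if its members realize all $2^{|T|}$ patterns on $T$. The largest size of such a set is the VC-dimension $VC(\mathcal H)$. Families of sets are identified with their classes of indicator functions. Our upper bounds rest on the following result [10, 12, 13].

**Lemma 1 (Sauer's Lemma)** *If $VC(\mathcal H)\le d$ then $|\mathcal H|\le\mathbb S(n,d)=\sum_{i=0}^d\binom ni$.*

We also use the standard estimates, valid for $1\le d\le n$,
$$(n/d)^d\le\binom nd\le\mathbb S(n,d)\le\min\left\{(en/d)^d,\ \frac{(n+d)^d}{d!}\right\}.\tag{1}$$

A function $h$ has *width* greater than $N$ at $x$ if the interval $[x-N-1,x+N+1]$ lies in $[n]$ and $h$ is constant on it. Let $\mathcal H_N(\ell)$ consist of the members of $\mathcal H$ that have width greater than $N$ at $\ell$ distinct points. Ratsaby [8] gave a bound of Sauer type on $|\mathcal H_N(\ell)|$. Its parameter is the VC-dimension $VC_\Delta(\mathcal H)$ of the class that records where the members of $\mathcal H$ repeat a value. The link offered there to the usual dimension is the remark that $VC_\Delta(\mathcal H)\le c\,VC(\mathcal H)$ for a small absolute constant $c$. We ask how much the comparison between the two dimensions can be improved, in either direction.

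If $VC_\Delta(\mathcal H)\le d$, counting gives $VC(\mathcal H)\le\log\mathbb S(n,d)$. For $d=1$, a Gray code shows that this is best possible. A product of $d$ Gray codes shatters $m$ points using a domain of size about $d\,2^{m/d}$, while counting only requires about $(d!\,2^m)^{1/d}$. The same gap arises when one seeks the fewest sets whose disjoint unions, at most $d$ at a time, give all subsets of $[m]$. In that problem Ellis and Sudakov [2] proved that the product construction is optimal when $m$ is a large multiple of $d$. Our main result is that for VC-classes the counting bound gives the correct asymptotic answer.

The closest earlier work known to us is that of Sabato and Tishby [9, Theorems 6 and 7] on multiple-instance learning. They apply a Boolean function such as OR or parity to $k$ values of each member of a class of VC-dimension $d$. They show by counting that the resulting dimension is $O(d\log k)$, and by a product construction that it can reach $d\lfloor\log k\rfloor$. We show that the counting argument gives the exact value for fixed $d$ and almost all $k$.

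Section 2 states the results, and Sections 3 and 4 prove them.

## 2 Main Results

Set $h(0)=0$ and let
$$C(h)=\{x\in[n]:h(x)\ne h(x-1)\}.$$
The *difference function* $\delta_h$ of [8] is the indicator of the complement of $C(h)$. Thus
$$VC_\Delta(\mathcal H)=VC(\{\delta_h:h\in\mathcal H\})=VC(\{C(h):h\in\mathcal H\}).$$
Let $V(n,d)$ be the maximum of $VC(\mathcal H)$ over classes on $[n]$ with $VC_\Delta(\mathcal H)\le d$. Since $C(h)$ determines $h$, Lemma 1 gives
$$V(n,d)\le\lfloor\log\mathbb S(n,d)\rfloor.\tag{2}$$
By *almost all* integers we mean a set of natural density one.

**Theorem 1** *Let $1\le d\le n$.*

*(a) If $d=o\big(\sqrt{\log n/\log\log n}\big)$, then for all large $n$*
$$V(n,d)\ge\left\lfloor\log\mathbb S(n,d)-\frac{40d^2\log\log n}{\log n}\right\rfloor.$$

*(b) For fixed $d$, equality holds in (2) for almost all $n$. It holds for every $n$ if $d=1$, and fails for infinitely many $n$ if $d\ge2$.*

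*(c) If $d\to\infty$ and $n/d\to\infty$, then $V(n,d)=d\log(en/d)-o(d)$.*

*The lower bounds are achieved by classes that satisfy $\mathcal H_N(\ell)=\mathcal H$ whenever $\ell\le n-2(N+1)(\log\mathbb S(n,d)+1)$.*

So in these ranges, a bound on $VC_\Delta$ gives essentially no more control of $VC$ than cardinality does, even when every function has long runs.

The construction also applies to other operations. A *rule with $k$ inputs* consists of a function $g:\{0,1\}^k\to\{0,1\}$ and distinct integers $i_1,\dots,i_k$. It sends $h$ to the function
$$x\mapsto g(h(x+i_1),\dots,h(x+i_k)),$$
defined for those $x$ whose window $\{x+i_1,\dots,x+i_k\}$ lies in $[n]$. Following [9], call the rule *sensitive* if there is an input at which changing any single bit changes $g$. Examples are OR, parity, and the test for width greater than $N$, which has $k=2N+3$.

Let $W_g(d)$ be the largest VC-dimension of the image of a class with $VC(\mathcal H)\le d$, over all $n$. Since $m$ windows contain at most $km$ points, Lemma 1 gives, as in [9],
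$$W_g(d)\le U(k,d)\equiv\max\{m:2^m\le\mathbb S(km,d)\}.\tag{3}$$

**Theorem 2** *The following hold uniformly over sensitive rules $g$ with $k$ inputs.*

*(a) For fixed $d\ge1$, we have $W_g(d)\ge U(k,d)-1$ for all large $k$, and $W_g(d)=U(k,d)$ for almost all $k$.*

*(b) If $d\to\infty$ and $k\to\infty$, then*
$$W_g(d)=d\,(\log k+\log\log k+\log e+o(1)).$$

For instance, the difference of order $r$ is $\sum_i\binom rih(x-i)\bmod 2$. By Lucas's theorem it is a parity of $2^s$ values, where $s$ is the number of ones in the binary expansion of $r$. Theorem 2 and inequality (5) below show that the largest factor by which it increases the VC-dimension is $s+\log s+\log e+o(1)$ as $s\to\infty$.

For the first difference we obtain bounds, but not the exact constant.

**Theorem 3** *The least $c$ such that $VC_\Delta(\mathcal H)\le c\,VC(\mathcal H)$ for all $n$ and all nonempty $\mathcal H$ satisfies $3.17<c<4.55$.*

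## 3 Proof of Theorems 1 and 2

Both theorems reduce to the construction of a single object.

**Definition 1** *An $(m,d,k)$-code is a set of points colored by $[m]$, with at most $k$ points of each color, together with sets of points $F_A$, $A\subseteq[m]$, such that*

- *$F_A$ contains exactly one point of each color in $A$ and no other points;*
- *the family $\{F_A:A\subseteq[m]\}$ has VC-dimension at most $d$.*

**Lemma 2** *Suppose there is an $(m,d,k)$-code with at most $n$ points. Then $V(n,d)\ge m$, as witnessed by a class with $\mathcal H_N(\ell)=\mathcal H$ for $\ell\le n-2(N+1)(m+1)$. Also $W_g(d)\ge m$ for every sensitive rule with $k$ inputs.*

*Proof:* Place the points in $[n]$ in order of color, and let $x_i$ be the last point of color $i$. Define $h_A$ by $C(h_A)=F_A$. The resulting class has $VC_\Delta\le d$. Since $h_A(x_i)\equiv|A\cap[i]|\pmod 2$, it shatters $\{x_1,\dots,x_m\}$. Each $h_A$ has at most $m+1$ maximal runs, and its width exceeds $N$ at all but at most $2(N+1)$ points of each run.

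For the last claim, take $m$ disjoint windows in a large domain and a function $h_0$ that equals a sensitive input on each of them. Place the points of color $i$ in window $i$. The functions $h_0\oplus\mathbf 1_{F_A}$ form a class of VC-dimension at most $d$. The output on window $i$ differs from that of $h_0$ exactly when $i\in A$. □

The main step is that, for fixed $d$, there are codes with asymptotically as few points as Lemma 1 permits.

**Lemma 3** *Let $d\ge1$, $m\ge2$ and $m\ge12d^2\log m$. There is an $(m,d,k)$-code with*
$$\log\mathbb S(km,d)<m+\frac{22d^3\log m}{m}.$$

The proof occupies Sections 3.1 to 3.3. A product construction splits the points into $d$ groups and always uses all of them, which costs a factor $d^d/d!$. We use many more groups, and let the choice of $d$ groups encode part of $A$. This requires auxiliary points that depend on the whole choice. They turn out to be few, and they do not raise the VC-dimension.

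### 3.1 The construction

Let $t$ be the least integer with $t\ge2d\log m$ and $t\equiv m\pmod d$. Then $t\le3d\log m$, so
$$(d+1)t\le6d^2\log m\le m/2.\tag{4}$$
Define the positive integers
$$a=\frac{m-(d+1)t}{d},\qquad q=\left\lfloor\frac mt\right\rfloor-1,\qquad u=\left\lceil\frac{(d!\,2^t)^{1/d}}{da}\right\rceil.$$
Fix disjoint sets $I_0,I_1,\dots,I_q\subseteq[m]$ of size $t$.

A *type* is a sequence $(b_1,j_1),\dots,(b_d,j_d)$ with $1\le b_1<\dots<b_d\le q$ and $j_r\in[tu]$. Since $t(q-d+1)>da$, the number of types is
$$\binom qd(tu)^d\ge\frac{(dau)^d}{d!}\ge2^t.$$
We may therefore assign distinct types to the subsets $B\subseteq I_0$. For each $B$, with type as above, fix a partition
$$[m]=I_0\cup I_{b_1}\cup\dots\cup I_{b_d}\cup E_1\cup\dots\cup E_d,\qquad |E_r|=a.$$

Now let $A\subseteq[m]$. Its *header* is $B=A\cap I_0$, which selects a type and a partition. Let $z_r\in\{0,1\}^a$ be the indicator vector of $A$ on $E_r$, read in increasing order. The $d$ distinct triples
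$$\alpha_r=(b_r,j_r,z_r),\qquad 1\le r\le d,$$
are the *addresses* of $A$. Together they determine the type, and hence the header.

For an integer $j$, let $<_j$ be the natural order on $I_b$ rotated cyclically by $j$ places. The rotation serves to balance the colors, as it does for spanning trees of the cube in [6]. The code has two kinds of points.

- A *main point* is a pair $(\alpha,P)$ with $\alpha=(b,j,z)\in[q]\times[tu]\times\{0,1\}^a$ and $\emptyset\ne P\subseteq I_b$. Its color is the $<_j$-last element of $P$.
- An *auxiliary point* is a triple $(B,z,x)$ with $B\subseteq I_0$, $z\in\{0,1\}^a$ and $x\in[m]$. Its color is $x$.

The set $F_A$ consists of the following points, each of which we *attach* to an address of $A$.

1. For each $r$, the points $(\alpha_r,P)$, where $P$ is a nonempty $<_{j_r}$-initial segment of $A\cap I_{b_r}$. These are attached to $\alpha_r$.
2. For each $r$, the points $(B,z_r,x)$ with $x\in A\cap E_r$. These are attached to $\alpha_r$.
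3. The points $(B,z_1,x)$ with $x\in B$. These are attached to $\alpha_1$.

Each color in $A$ occurs exactly once, and no other color occurs.

### 3.2 The VC-dimension

We need two properties, valid for all $A,A'\subseteq[m]$.

(P1) If $F_{A'}$ contains a main point $(\alpha,P)$, then $\alpha$ is an address of $A'$, and $F_{A'}$ contains $(\alpha,P')$ for each nonempty initial segment $P'$ of $P$.

(P2) Let $w\in F_A$ be an auxiliary point attached to $\alpha$. Then $w\in F_{A'}$ if and only if $A'$ has the same header as $A$ and $\alpha$ is an address of $A'$.

Property (P1) is immediate. For (P2), write $w=(B,z_r,x)$ and $\alpha=\alpha_r$. Either condition forces $A'$ to have header $B$, and so the same type and partition as $A$. The color $x$ then determines the index $r$. Both conditions reduce to the statement that $A'$ has indicator vector $z_r$ on $E_r$.

Suppose that a set $T$ of $d+1$ points is shattered. Then $T\subseteq F_A$ for some $A$, so two points $v,w\in T$ are attached to the same address $\alpha$ of $A$. No two main points of $T$ share an address, since by (P1) the presence of one would force that of the other. We may thus assume that $w$ is auxiliary.

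Choose $A'$ with $F_{A'}\cap T=T\setminus\{w\}$. As $v\in F_{A'}$, either (P1) or (P2) shows that $\alpha$ is an address of $A'$. We claim that $A'$ also has the header of $A$.

- If $T\setminus\{w\}$ contains an auxiliary point, this follows from (P2).
- Otherwise $T\setminus\{w\}$ consists of $d$ main points with distinct addresses. By (P1), $A'$ has all $d$ addresses of $A$, and these determine the header.

Now (P2) gives $w\in F_{A'}$, a contradiction. Hence the VC-dimension is at most $d$.

### 3.3 Counting the points

Each color has $2^{t+a}$ auxiliary points. A color $x$ has main points only if $x\in I_b$ for some $b\ge1$. As $j$ runs over $[tu]$, this color occupies each position $i\in[t]$ of the order $<_j$ exactly $u$ times. In position $i$ it is the last element of $2^{i-1}$ sets. So it has $u(2^t-1)2^a$ main points.

Since $t+a=(m-t)/d$, we may take
$$k=(u+1)2^{(m-t)/d}\le2^{m/d}\left(\frac{(d!)^{1/d}}{m-(d+1)t}+2^{1-t/d}\right).$$
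We have $2^{t/d}\ge m^2$ and $2^{m/d}\ge md$. Together with (4), these give
$$km+d\le(d!\,2^m)^{1/d}\left(\frac{m}{m-(d+1)t}+\frac3m\right)\le(d!\,2^m)^{1/d}\left(1+\frac{15d^2\log m}{m}\right).$$
By (1), $\mathbb S(km,d)\le2^m\exp(15d^3(\log m)/m)$. As $15\log e<22$, Lemma 3 follows. □

### 3.4 Prescribing the number of points per color

Let $M(k,d)$ be the largest $m$ for which an $(m,d,k)$-code exists. Deleting colors gives codes for all smaller $m$. By Lemma 2 and (3), $M(k,d)\le W_g(d)\le U(k,d)$ for sensitive $g$.

By (1), the ratio $x=U(k,d)/d\ge1$ satisfies $x\le\log(ekx)$. Hence $x\le(1+o(1))\log k$, and substituting this back gives
$$U(k,d)\le d\,(\log(ek\log k)+o(1))\qquad(k\to\infty),\tag{5}$$
uniformly in $d$.

**Lemma 4** *For fixed $d$, we have $M(k,d)\ge U(k,d)-1$ for all large $k$, and $M(k,d)=U(k,d)$ for almost all $k$. If $d,k\to\infty$, then $M(k,d)\ge d(\log(ek\log k)-o(1))$.*

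*Proof:* Fix $d$, let $k\to\infty$, and write $U=U(k,d)$. Uniformly in $m\ge1$,
$$\phi(m)\equiv\log\mathbb S(km,d)-m=d\log(km)-\log d!-m+o(1).\tag{6}$$
Thus $\phi(\lfloor d\log k\rfloor)>0$ for large $k$, and with (5) we get $U\sim d\log k$.

Let $m\in\{U-1,U\}$. If $\phi(m)\ge22d^3(\log m)/m$, the code of Lemma 3 has at most $k$ points of each color, so $M(k,d)\ge m$. This threshold tends to zero, whereas
$$\phi(U-1)=\phi(U)+1-o(1)\ge1-o(1).$$
Hence $M(k,d)\ge U-1$.

Likewise $M(k,d)=U$ unless $0\le\phi(U)<22d^3(\log U)/U$. For $K\le k\le2K$, equation (6) then puts
$$d\log k+d\log(d\log K)-\log d!$$
within $o(1)$ of an integer. Such $k$ lie in $O(d)$ intervals of length $o(K)$, so they have density zero.

Next, $\phi(U+1)<0$ and (6) show that, for fixed $d$ and large $k$,
$$M(k,d)\ge d\log(k\log k)+\log(d^d/d!)-3.\tag{7}$$
Two codes with disjoint points and disjoint colors can be combined by taking unions of their sets. The VC-dimension of the result is at most the sum of the two dimensions, so $M(k,\cdot)$ is superadditive.

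Fix $D$ and write an arbitrary $d$ as $jD+r$ with $0\le r<D$. Applying (7) to the dimensions $D$ and $1$ gives, for $k$ large in terms of $D$,
$$M(k,d)\ge d\log(k\log k)+j\big(\log(D^D/D!)-3\big)-3r.$$
Divide by $d$ and let $d\to\infty$. Since $D^{-1}\log(D^D/D!)\to\log e$ as $D\to\infty$, the last assertion follows. □

### 3.5 An obstruction to equality

**Lemma 5** *Let $d\ge2$ and $V(n,d)\ge m\ge1$. With $b=\lceil n/m\rceil$,*
$$2^m\le\mathbb S(n,d)-\binom b2\binom{n-b}{d-2}.$$

*Proof:* Let $\mathcal H$ have $VC_\Delta(\mathcal H)\le d$ and shatter $x_1<\dots<x_m$. Choose one $h$ for each pattern, and let $\mathcal F$ consist of the sets $C(h)\cap[x_m]$. Cut $[n]$ into $m$ intervals after $x_1,\dots,x_{m-1}$. The $2^m$ members of $\mathcal F$ are distinguished by the parities of their intersections with these intervals, and $VC(\mathcal F)\le d$.

Choose a set $J$ of $b$ points inside one interval. A trace on $[n]\setminus J$ fixes $m-1$ of the parities, so it comes from at most two members of $\mathcal F$. There are at most $\mathbb S(n-b,d)$ such traces.

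Assign each trace that occurs twice to a point $x\in J$ at which its two members differ. If the traces assigned to $x$ shatter $T$, then $\mathcal F$ shatters $T\cup\{x\}$. These traces therefore have VC-dimension at most $d-1$, and
$$2^m\le\mathbb S(n-b,d)+b\,\mathbb S(n-b,d-1).$$
The right side counts the sets of size at most $d$ that meet $J$ in at most one point. It omits the $\binom b2\binom{n-b}{d-2}$ sets of size $d$ that meet $J$ in two points. □

### 3.6 Combining

Theorem 2 follows from Lemmas 2 and 4 together with (3) and (5).

For Theorem 1(a), put $\varepsilon=40d^2\log\log n/\log n=o(1)$ and $m=\lfloor\log\mathbb S(n,d)-\varepsilon\rfloor$. By (1), $m\sim d\log n$, so $\log m\le\frac32\log\log n$ for large $n$. Hence $22d^3(\log m)/m\le\varepsilon<1$. Lemma 3 applies and gives a code with $\mathbb S(km,d)<\mathbb S(n,d)$. This code has fewer than $n$ points, and Lemma 2 gives $V(n,d)\ge m$.

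For (b), fix $d$. By (a), equality in (2) can fail only if $d\log n-\log d!$ is within $o(1)$ of an integer. As in Lemma 4, such $n$ have density zero.

For $d=1$, take as points the nonempty sets $P\subseteq[m]$, colored by $\max P$, and let $F_A$ consist of the nonempty initial segments of $A$. If two points occur together, the presence of one forces that of the other. So this is a code of dimension one with $2^m-1$ points, and $V(n,1)=\lfloor\log(n+1)\rfloor$.

For $d\ge2$ and large $m$, let $n$ be least with $\mathbb S(n,d)\ge2^m$. Then $\lfloor\log\mathbb S(n,d)\rfloor=m=O(\log n)$, and
$$\mathbb S(n,d)-2^m<\mathbb S(n,d)-\mathbb S(n-1,d)=O(n^{d-1}).$$
The term subtracted in Lemma 5 is $\Omega(n^d/\log^2n)$. Thus $V(n,d)<m$ for these infinitely many $n$.

For (c), put $x=n/d$ and $k=\lfloor x/\log(ex)\rfloor$, so that $k\log k\sim x$. By Lemma 4,
$$m\equiv\min\{M(k,d),\lfloor d\log(ex)\rfloor\}=d\log(ex)-o(d).$$
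Since $km\le n$, Lemma 2 gives $V(n,d)\ge m$. The matching upper bound comes from (1) and (2).

Every class used here comes from Lemma 2 with $m\le\log\mathbb S(n,d)$, which proves the assertion about $\mathcal H_N(\ell)$. □

## 4 Proof of Theorem 3

The upper bound is the usual counting argument. Let $m=VC_\Delta(\mathcal H)>d=VC(\mathcal H)$. Then
$$2^m\le\mathbb S(2m,d)\le2^{2mH_2(d/2m)},$$
where $H_2$ is the binary entropy. Since $H_2(0.11)<1/2$, we get $d>0.22m$. Hence $c\le1/0.22<4.55$.

For the lower bound we use graphs with edge signs $\epsilon_{uv}=\pm1$. An assignment of signs $\sigma_v=\pm1$ to the vertices *violates* the edge $uv$ if $\sigma_u\sigma_v\ne\epsilon_{uv}$.

**Lemma 6** *Let $G$ be a 4-regular graph on $m$ vertices, of sufficiently large girth. For every choice of edge signs, some assignment violates at most $0.3154m$ edges.*

The method is that of Lyons [7, Theorem 4.1], who rounds the Gaussian wave of Csóka, Gerencsér, Harangi and Virág [1] and then improves it locally. We carry it out for arbitrary edge signs and estimate the improvement.

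### 4.1 Rounding a Gaussian wave

Let $\xi_u$ be independent standard normal variables, and let the girth exceed $2R+10$. Put
$$Y_v=\sum_{u:\ \mathrm{dist}(u,v)\le R}3^{-\mathrm{dist}(u,v)/2}\,\epsilon(u,v)\,\xi_u,\qquad\sigma_v=\operatorname{sgn}Y_v,$$
where $\epsilon(u,v)$ is the product of the signs on the shortest path from $u$ to $v$.

The $(R+1)$-neighborhood of an edge is a tree, on which we can write $\epsilon_{uv}=\tau_u\tau_v$ with $\tau_u=\pm1$. Replace $\xi_u$ by $\tau_u\xi_u$ and $Y_v$ by $\tau_vY_v$. This shows that the joint law of the violations at an edge and its adjacent edges is the same as on the infinite tree with all signs positive.

On that tree $\operatorname{Var}Y_v=1+4R/3$. In $\sum_{u\sim v}Y_u-2\sqrt3\,Y_v$, all coefficients at distances $1,\dots,R-1$ from $v$ cancel, so its variance stays bounded. As $R\to\infty$, the normalized variables therefore converge in law to a Gaussian process $X$ with unit variances and
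$$\sum_{u\sim v}X_u=2\sqrt3\,X_v.\tag{8}$$
Indeed, (8) determines the covariance at each distance recursively. At distances 1 and 2 the values are $\sqrt3/2$ and $2/3$. In the limit, an edge is violated with probability $\pi^{-1}\arccos(\sqrt3/2)=1/6$.

Call a vertex *bad* if at least three of its edges are violated. Let $p_1$ be the limiting probability of this event. Let $p_2$ be the limiting probability that a given edge is violated and has two bad ends.

Reverse $\sigma$ at all bad vertices. The number of violations falls by at least twice the number of bad vertices, minus twice the number of violated edges with two bad ends. As $G$ has $2m$ edges, the expected number left is at most
$$\left(\tfrac13-2p_1+4p_2+o(1)\right)m\qquad(R\to\infty).\tag{9}$$

### 4.2 The two probabilities

Let $Q$ be a quadratic form that is positive on the nonzero vectors of $\mathbb R_+^j$. Radial integration gives
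$$\int_{\mathbb R_+^j}e^{-Q}=\frac{\Gamma(j/2)}{2(j-1)!}\,\mathbb E\big[Q(\Theta)^{-j/2}\big],\tag{10}$$
where $\Theta$ is uniform on the simplex $\sum_i\Theta_i=1$.

The four neighbors of $v$ have values $\frac{\sqrt3}2X_v+Z_i$. The vector $Z$ is independent of $X_v$ and has sum zero, variances $1/4$ and covariances $-1/12$. Its first three coordinates thus have density $\sqrt{108}\,(2\pi)^{-3/2}\exp(-\frac32\sum_{i=1}^4Z_i^2)$.

By (8), a bad vertex has exactly three violated edges almost surely. There are eight symmetric cases. In one of them $X_v=s/2>0$ and the first three neighbors have values $-y_1,-y_2,-y_3<0$. Hence
$$p_1=\frac{\sqrt{108}}{\pi^2}\int_{\mathbb R_+^4}e^{-Q},\qquad Q=\tfrac72s^2+3\sqrt3\,s\sum_iy_i+3\sum_iy_i^2+3\sum_{i<j}y_iy_j.$$
In four variables, $\mathbb E\Theta_i^2=1/10$ and $\mathbb E\Theta_i\Theta_j=1/20$ for $i\ne j$. So $\mathbb EQ(\Theta)=(34+9\sqrt3)/20<2.48$. By (10) and Jensen's inequality,
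$$p_1\ge\frac{\sqrt3}{2\pi^2(2.48)^2}>0.0142.$$

For $p_2$, consider an edge $vv'$ with $X_v=a>0$ and $X_{v'}=-b<0$. The density of $(a,b)$ is at most $1/\pi$. By (8), the other neighbors of $v$ and of $v'$ have values $\mu+Z_i$ and $-\mu'-Z_i'$ respectively, for $i=1,2,3$. Here
$$\mu=\frac{2\sqrt3\,a+b}3,\qquad\mu'=\frac{2\sqrt3\,b+a}3,$$
and $Z,Z'$ now denote triples with sum zero.

By symmetry, $Z$, $Z'$ and $(X_v,X_{v'})$ are uncorrelated, and hence independent. The $Z_i$ have variances $2/9$ and covariances $-1/9$. So $(Z_1,Z_2)$ has density $\frac{\sqrt{27}}{2\pi}\exp(-\frac32\sum_{i=1}^3Z_i^2)$, and likewise for $Z'$.

If both ends are bad, each has two further violated edges. These can be chosen in nine ways. By symmetry take $\mu+Z_i=-y_i<0$ and $\mu'+Z_i'=-y_i'<0$ for $i=1,2$. With $\lambda=2(2\sqrt3+1)/3$, we have
$$\tfrac32\sum_{i=1}^3(Z_i^2+Z_i'^2)\ge\tfrac94(Z_3^2+Z_3'^2)\ge\tfrac98\big(y_1+y_2+y_1'+y_2'+\lambda(a+b)\big)^2.$$
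Rescale $a$ and $b$ by $\lambda$, apply (10) with $j=6$, and count both signs of $X_v$. This gives
$$p_2\le18\cdot\frac{27}{4\pi^3}\cdot\frac{(8/9)^3}{120\lambda^2}<0.0026.$$
For large $R$, the coefficient in (9) is therefore less than $0.3154$. This proves Lemma 6. □

### 4.3 From the graph to a class

Take a connected 4-regular graph of large girth [4] with vertex set $[m]$. An Euler tour gives a sequence of $2m$ visits in which each vertex appears twice. Label the two visits to $v$ by $2v-1$ and $2v$. Let $\mathcal H$ consist of the functions on $[2m]$ that change value at most $r=\lfloor0.3154m\rfloor$ times when read in the order of the tour. An alternating pattern on $r+2$ points is impossible, so $VC(\mathcal H)\le r+1$.

Given $s\in\{\pm1\}^m$, put $\theta(2v-1)=1$ and $\theta(2v)=s_v$. Give the edge between consecutive visits $x,x'$ the sign $\theta(x)\theta(x')$, and sign the closing edge arbitrarily. Take $\sigma$ from Lemma 6, and define $h$ by $(-1)^{h(x)}=\theta(x)\sigma_v$ for each visit $x$ to $v$.

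Along the tour, $h$ changes only at violated edges, so $h\in\mathcal H$. Moreover $\delta_h(2v)=1$ exactly when $s_v=1$. Thus $VC_\Delta(\mathcal H)\ge m$, and letting $m\to\infty$ gives $c\ge1/0.3154>3.17$. □

The passage between such sequences and signed graphs is familiar from the binary paint shop problem [3, 5]. For random instances of that problem, [11] reports a Monte Carlo bound of $0.3120m$ changes.

## 5 Conclusion

For fixed $d$, the inequality $VC(\mathcal H)\le\lfloor\log\mathbb S(n,d)\rfloor$ for classes with $VC_\Delta(\mathcal H)\le d$ is best possible for almost all $n$, even among functions with long runs. The same codes show that the counting bound for sensitive rules is exact for almost all window sizes. Two questions remain open here. One is how fast $d$ may grow while (2) stays tight to within an additive constant. The other is the value of $c$, which lies between 3.17 and 4.55.
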